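# True and symmetrized spectra of Markov processes: bounds independent of the number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deuschel and Mazza proved that, for chains with exponentially small rates on a fixed finite set, the spectra of the generator and of its symmetrization are logarithmically equivalent. We compare the two spectra for every irreducible finite chain. The factor involves only a freely chosen index $k$ and the ratio of the largest jump rate to the $(k+1)$st symmetrized eigenvalue, and the exponents in the upper bound are optimal. Logarithmic equivalence follows on finite sets of any size, provided that the jump rates and the number of exponentially small symmetrized eigenvalues are subexponential. For Brownian motion on a closed $d$-manifold with any smooth drift bounded by $\beta\ge1$, each true relaxation rate lies between $c\beta^{-d}$ and $C\beta^{2d}$ times its symmetrized counterpart. The exponent $2d$ is optimal on the standard flat torus when $d\ge2$.

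## 1. Introduction

The Dirichlet form method estimates the convergence of a Markov process with generator $L$ and invariant law $\pi$ through the operator $\tilde L=(L+L^*)/2$, where $L^*$ is the adjoint in $L^2(\pi)$. The actual relaxation rates are the real parts $0=\gamma_1<\gamma_2\le\cdots$ of the eigenvalues of $-L$. It therefore matters how far they can be from the eigenvalues $0=\mu_1<\mu_2\le\cdots$ of $-\tilde L$.

In their study of nonsymmetric annealing, Deuschel and Mazza (1994) considered chains on a fixed finite set with rates of order $e^{-\beta V(x\to y)}$. Their main result, Theorem 3.2.11, gives

$$\lim_{\beta\to\infty}\beta^{-1}\log(\gamma_i/\mu_i)=0,\qquad i\ge2. \tag{1.1}$$

The proof is an induction on the number of states. It does not apply when the state space grows with $\beta$, as it does for spin systems. For small noise diffusions they obtained (1.1) for the spectral gap under two hypotheses: the Freidlin–Wentzell Assumption A on the limiting flow, and their condition (6.1.7) on derivatives of the unknown invariant density. They also asked about the higher eigenvalues.

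Later comparisons depend on the number $N$ of states or on special structure.

- For stochastic matrices, Mehta and Schulman (2020, Lemma 6) prove $\mu_2\ge c\gamma_2^2/(N+\log(1/\min\pi))^2$. Being quadratic in $\gamma_2$, this does not imply (1.1).
- Capacities of $L$ and $\tilde L$ are comparable under a sector condition [Gaudillière and Landim (2014)], which holds on a finite set with a constant depending on $N$ [Landim and Xu (2016)].
- Le Peutrec and Michel (2020) find sharp asymptotics for the small eigenvalues of nonreversible diffusions whose invariant law is the Gibbs measure of a generic Morse function.
- Chatterjee (2023), Xu (2026) and Eberle and Lörler (2026) base their theory on singular values of the generator.

Our main result, Theorem 3.1.1, removes the number of states from the problem. Consider any irreducible finite chain. Let $q$ be its largest total jump rate, choose any $1\le k\le N$, and put $\Theta_k=1+q/\mu_{k+1}$, with $\mu_{N+1}=\infty$. Then, for $2\le i\le N$,

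$$\min(\gamma_i,\mu_{k+1})\le 860\,k^2\Theta_k^{1/2}\mu_i, \tag{1.2}$$

$$\frac{\mu_i}{\max(2k,4\Theta_k)}\le\gamma_i\le1720\,k^2\Theta_k^{3/2}\mu_i. \tag{1.3}$$

Inequality (1.2) is sharp up to an absolute constant, for every even $k$ and every order of magnitude of $\Theta_k$. Neither exponent on the right of (1.3) can be lowered.

The choice $k=N$ recovers (1.1), but the interest lies in much smaller $k$. Suppose that $q\le e^{o(\beta)}$ and that at most $e^{(h+o(1))\beta}$ of the $\mu_j$ are exponentially small. Then, whatever the size of the state space and uniformly in $i\ge2$,

$$-h-o(1)\le\beta^{-1}\log(\gamma_i/\mu_i)\le2h+o(1), \tag{1.4}$$

and the value $2h$ can occur.

The same theorem applies to $L=\Delta+b\cdot\nabla$ on a closed connected manifold of dimension $d$. For every smooth $b$ with $\|b\|_\infty\le\beta$, where $\beta\ge1$, we obtain

$$c\beta^{-d}\mu_i\le\gamma_i\le C\beta^{2d}\mu_i,\qquad i\ge2, \tag{1.5}$$

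with constants depending only on the manifold. Thus (1.1) holds for the whole spectrum of a small noise diffusion with bounded drift, without Assumption A and without (6.1.7). On the standard flat torus of dimension $d\ge2$, we construct drifts depending on $\beta$ for which $\gamma_2/\mu_2\ge c(\beta/\log\beta)^{2d}$. We do not determine the best exponent for $d=1$ or for multiples of one fixed vector field, and we do not claim that the lower bounds in (1.3)–(1.5) are optimal.

The proof has two parts. The first shows that a function of small Dirichlet energy varies slowly along the nonreversible process, at all time scales. It adapts the step approximation and the weighted thresholds in the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan (2013). The second turns slow variation into true eigenvalues. It is a variant of the resolvent bound of Davies and Simon (2006), with the rank of a perturbation in place of the dimension.

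Section 2 contains the first part. Section 3 contains the second and proves (1.2)–(1.4). The extremal chains are given in Section 4. Section 5 treats diffusions, and the extremal drifts are constructed in the Appendix.

## 2. $L^2$ estimates

### 2.1. Preliminaries

We treat two cases together.

- A *chain* is an irreducible generator $L=(q(x,y))$ on a set of $N\ge2$ points. We put $q=\max_x|q(x,x)|$.
- A *diffusion* is an operator $L=\Delta+b\cdot\nabla$, with $b$ smooth, on a closed connected Riemannian manifold.

Inner products and norms are those of $L^2(\pi)$. Put $A=-L$. Let $\mathcal A(f,g)=\langle Af,g\rangle$, extended to the form domain $\mathcal F$, and let $\mathcal E(f)=\operatorname{Re}\mathcal A(f,f)$. Thus

$$\mathcal E(f)=\tfrac12\sum_{x\ne y}\pi(x)q(x,y)|f(y)-f(x)|^2\qquad\text{or}\qquad\mathcal E(f)=\int|\nabla f|^2d\pi .$$

In both cases $A$ is maximal accretive with compact resolvent, and $G_s=s(s+A)^{-1}$ is a Markov kernel preserving $\pi$ for each $s>0$. Composition with a 1-Lipschitz function does not increase $\mathcal E$.

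Let $e_1=1,e_2,\ldots$ be real orthonormal eigenfunctions of $-\tilde L$ for $\mu_1,\mu_2,\ldots$. They are bounded. List the eigenvalues $\lambda_i$ of $A$, with algebraic multiplicity, so that $\gamma_i=\operatorname{Re}\lambda_i$ is nondecreasing. Let $r_1\le r_2\le\cdots$ be their moduli in nondecreasing order, so that $\gamma_i\le r_i$. A finite list is continued by $+\infty$.

Suppose that a finite-dimensional space $V$ is invariant under $A$, and let $(f_j)$ be an orthonormal basis of $V$. Then

$$\sum_j\mathcal E(f_j)=\operatorname{Re}\operatorname{tr}(A|_V). \tag{2.1.1}$$

The same holds for $A^*$. Our lower bounds come from this identity, as in Fan (1950).

**2.1.2. LEMMA.** *We have $\gamma_i\ge\mu_i/(i-1)$ for $i\ge2$, and $\gamma_i\ge\mu_{k+1}/2$ for $i\ge2k\ge2$.*

PROOF. Choose an invariant space carrying $\lambda_1,\ldots,\lambda_i$. By (2.1.1) and Fan's minimum principle,

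$$(i-1)\gamma_i\ge\sum_{j\le i}\gamma_j\ge\sum_{j\le i}\mu_j .$$

The last sum is at least $\mu_i$, and at least $(i-k)\mu_{k+1}$ when $i>k$. □

For the upper bounds, let $K,\Lambda>0$ be such that

$$|\mathcal A(f,g)|\le K\,\mathcal E(f)^{1/2}\big(\mathcal E(g)+\Lambda\|g\|^2\big)^{1/2}\qquad\text{for real }f,g\in\mathcal F. \tag{2.1.3}$$

For a chain, the Cauchy–Schwarz inequality gives $\|Lf\|^2\le2q\,\mathcal E(f)$. Hence every chain satisfies (2.1.3) with $K=1$ and $\Lambda=2q$. For diffusions, see Lemma 5.2.1.

### 2.2. Mean square displacement

Define

$$\mathcal D_s(f)=s\operatorname{Re}\langle f-G_sf,f\rangle .$$

This is $s/2$ times the mean square increment of $f$ along the stationary process, over an independent exponential time of rate $s$. Fix $k\ge1$, with $k\le N$ for a chain, and set

$$a=1+K,\qquad\kappa=2ka\big(a+\sqrt{2\Lambda/\mu_{k+1}}\big).$$

**2.2.1. PROPOSITION.** *Assume (2.1.3). Then $\mathcal D_s(f)\le\kappa\,\mathcal E(f)$ for every bounded $f\in\mathcal F$ and every $s>0$.*

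Both sides split over the real and imaginary parts of $f$, so we take $f$ real. We need two lemmas, the first of which covers short times.

**2.2.2. LEMMA.** *If $s\ge\Lambda$, then $\mathcal D_s(f)\le a^2\mathcal E(f)$.*

PROOF. Put $u=G_s^*f$ and $g=f-u$, so that $A^*u=sg$. Write $D=\mathcal D_s(f)$ and $E=\mathcal E(f)$. Since $D=s\langle f,g\rangle$, we have both

$$D=\mathcal E(u)+s\|g\|^2\qquad\text{and}\qquad D=\mathcal A(f,u)=E-\mathcal A(f,g).$$

The first identity and the triangle inequality give $(\mathcal E(g)+s\|g\|^2)^{1/2}\le\sqrt E+\sqrt D$. The second identity and (2.1.3) then give $D-E\le K\sqrt E(\sqrt E+\sqrt D)$. Thus $\sqrt D\le(1+K)\sqrt E$. □

The second lemma folds $f$ into a function of small norm.

**2.2.3. LEMMA.** *Let $I$ be a compact interval containing the range of $f$. There is a continuous function $\phi$ on $I$, made of at most $k$ affine pieces of slope $\pm1$, such that $\|\phi\circ f\|^2\le\mathcal E(f)/\mu_{k+1}$.*

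PROOF. The theorem of Hobby and Rice (1965) states that, given $m$ integrable real functions on $I$, some step function $\sigma:I\to\{-1,1\}$ with at most $m$ jumps is orthogonal to all of them. Apply it to the functions $t\mapsto\langle1_{\{f>t\}},e_j\rangle$ for $2\le j\le k$.

Let $\phi$ be the primitive of $\sigma$ for which $\phi\circ f$ has mean zero. Since

$$\phi\circ f=\text{const}+\int_I\sigma(t)1_{\{f>t\}}\,dt,$$

the function $\phi\circ f$ is orthogonal to $e_1,\ldots,e_k$. Its energy is at most $\mathcal E(f)$, and the claim follows. □

PROOF OF PROPOSITION 2.2.1. By Lemma 2.2.2 we may assume $s<\Lambda$. Let $\psi$ be a primitive of $|\phi|$. The integral of $|\phi|$ over an affine piece of length $l$ is at least $l^2/4$. Therefore, for $u,v\in I$,

$$\frac{(v-u)^2}{4k}\le|\psi(v)-\psi(u)|\le|\phi(u)|\,|v-u|+\frac{(v-u)^2}2. \tag{2.2.4}$$

Let $(X_n)$ be the stationary chain with kernel $G_\Lambda$, and put $Y_n=f(X_n)$. Lemma 2.2.2 gives $\mathbb E(Y_1-Y_0)^2\le2a^2\mathcal E(f)/\Lambda$. By Lemma 2.2.3 and the right half of (2.2.4),

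$$\mathbb E|\psi(Y_1)-\psi(Y_0)|\le\Big(a\sqrt{\frac2{\Lambda\mu_{k+1}}}+\frac{a^2}\Lambda\Big)\mathcal E(f)=\frac{\kappa\,\mathcal E(f)}{2k\Lambda}.$$

The left half of (2.2.4), the triangle inequality and stationarity now yield a bound linear in $n$:

$$\langle f-G_\Lambda^nf,f\rangle=\tfrac12\mathbb E(Y_n-Y_0)^2\le2k\,\mathbb E|\psi(Y_n)-\psi(Y_0)|\le\frac{n\kappa\,\mathcal E(f)}\Lambda .$$

By the resolvent identity, $G_s=\sum_{n\ge1}\frac s\Lambda(1-\frac s\Lambda)^{n-1}G_\Lambda^n$. These weights form a probability distribution with mean $\Lambda/s$. Averaging the last bound over $n$ completes the proof. □

## 3. Comparison of the two spectra

### 3.1. The main estimate

The upper bounds hold for the moduli $r_i$, and hence for the real parts $\gamma_i$.

**3.1.1. THEOREM.** *Let $L$ be a chain or a diffusion satisfying (2.1.3). Let $i\ge2$ and $k\ge1$, both at most $N$ in the case of a chain. Then*

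$$\min(r_i,\mu_{k+1})\le152\,k^2(1+K)\Big(1+K+\sqrt{2\Lambda/\mu_{k+1}}\Big)\mu_i. \tag{3.1.2}$$

*In particular, with $\Theta_k=1+q/\mu_{k+1}$, every chain satisfies*

$$\min(r_i,\mu_{k+1})\le860\,k^2\Theta_k^{1/2}\mu_i, \tag{3.1.3}$$

$$\frac{\mu_i}{\max(2k,4\Theta_k)}\le\gamma_i\le r_i\le1720\,k^2\Theta_k^{3/2}\mu_i. \tag{3.1.4}$$

A nonnormal operator can have slowly varying vectors without having small eigenvalues. The next lemma limits this effect.

**3.1.5. LEMMA.** *Let $A$ be a maximal accretive operator with compact resolvent on a complex Hilbert space, with no eigenvalue of modulus less than $r>0$. Suppose that a self-adjoint operator $F$ of rank at most $k$, with $0\le F\le r$, satisfies*

$$\operatorname{Re}\langle(A+F)f,f\rangle\ge r\|f\|^2$$

*on the domain of $A$. Then, for all $s>0$ and all $f$,*

$$\operatorname{Re}\langle(s+A)^{-1}f,f\rangle\le\frac{19k}r\|f\|^2 .$$

PROOF. For $s>r/2$, use $\|(s+A)^{-1}\|\le1/s$. Now let $s\le r/2$ and put $B=A+F$. For $\operatorname{Re}z<r$ we have $\|(B-z)^{-1}\|\le1/(r-\operatorname{Re}z)$. Consider the determinant

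$$\Phi(z)=\det\big(I-F(B-z)^{-1}\big)$$

on the disc $U=\{|z+r/4|<3r/4\}$.

On $U$ we have $|z|<r$, so the operator $I-F(B-z)^{-1}=(A-z)(B-z)^{-1}$ has the inverse $I+F(A-z)^{-1}$. Thus $\Phi$ is holomorphic and has no zero in $U$.

Since $F$ has rank at most $k$ and $\operatorname{Re}z<r/2$ on $U$, we have $|\Phi|\le3^k$ there. The formula for the inverse gives $|\Phi(-r/4)|^{-1}\le5^k$. Hence $u=k\log3-\log|\Phi|$ is a nonnegative harmonic function on $U$, and its value at the centre is at most $k\log15$. The Poisson representation gives, for $|z+r/4|\le r/4$,

$$\Big|\frac{\Phi'(z)}{\Phi(z)}\Big|=|\nabla u(z)|\le\frac{2(3r/4)}{(r/2)^2}\,k\log15\le\frac{17k}r .$$

Put

$$T=(s+A)^{-1}-(s+B)^{-1}=(s+A)^{-1}F(s+B)^{-1}.$$

Differentiating the determinant gives $\operatorname{tr}T=-\Phi'(-s)/\Phi(-s)$. So the self-adjoint operator $\operatorname{Re}T$ has trace at most $17k/r$. It has rank at most $2k$. It is also bounded below by $-1/r$, because $\operatorname{Re}(s+A)^{-1}\ge0$ and $\|(s+B)^{-1}\|\le1/r$. Consequently $\operatorname{Re}T\le(17k+2k-1)/r$. Adding $\operatorname{Re}(s+B)^{-1}\le1/r$ proves the lemma. □

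PROOF OF THEOREM 3.1.1. Put $r=\min(r_i,\mu_{k+1})$, which is positive and finite. Let $H$ be the kernel of the Riesz projection of $A$ for the eigenvalues of modulus less than $r$. This closed subspace has codimension at most $i-1$ and is invariant under the resolvent. The restriction $A|_H$ is maximal accretive, with no eigenvalue of modulus less than $r$.

Let $\Pi$ be the orthogonal projection on the span of $e_1,\ldots,e_k$. Since $r\le\mu_{k+1}$,

$$\mathcal E(f)+r\|\Pi f\|^2\ge r\|f\|^2 .$$

Thus Lemma 3.1.5 applies to $A|_H$, with $F$ the orthogonal compression of $r\Pi$ to $H$.

By a dimension count, $H$ contains a unit vector $f$ in the span of $e_1,\ldots,e_i$. It satisfies $\mathcal E(f)\le\mu_i$. Proposition 2.2.1 and Lemma 3.1.5 give

$$1-\frac{\kappa\mu_i}s\le\operatorname{Re}\langle G_sf,f\rangle\le\frac{19ks}r .$$

Taking $s=2\kappa\mu_i$, we obtain $r\le76k\kappa\mu_i$, which is (3.1.2).

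For a chain take $K=1$ and $\Lambda=2q$. The factor in (3.1.2) becomes $608k^2(1+\sqrt{q/\mu_{k+1}})$, which is at most $860k^2\Theta_k^{1/2}$. Gershgorin's theorem gives $r_i\le2q$ and $\mu_i\le2q$. The first inequality implies $r_i\le2\Theta_k\min(r_i,\mu_{k+1})$, and hence the upper bound in (3.1.4). The second, with Lemma 2.1.2, gives $\mu_i\le4\Theta_k\gamma_i$ for $i\ge2k$. For $i<2k$ that lemma gives $\mu_i\le2k\gamma_i$. □

### 3.2. Logarithmic equivalence on large sets

Let $(L_\beta)$ be chains on arbitrary finite sets $\Omega_\beta$, and define

$$h=\sup_{\eta>0}\ \limsup_{\beta\to\infty}\ \beta^{-1}\log\#\{j:\mu_j(\beta)<e^{-\eta\beta}\}.$$

**3.2.1. COROLLARY.** *Suppose that $q(\beta)\le e^{o(\beta)}$ and $h<\infty$. Then, uniformly in $2\le i\le|\Omega_\beta|$,*

$$e^{-(h+o(1))\beta}\mu_i\le\gamma_i\le r_i\le e^{(2h+o(1))\beta}\mu_i .$$

*In particular, if $h=0$, then (1.1) holds uniformly over the whole nonzero spectrum.*

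PROOF. In (3.1.4), let $k$ be the number of $\mu_j$ below $e^{-\eta\beta}$. Then $k\le e^{(h+o(1))\beta}$ and $\Theta_k\le e^{(\eta+o(1))\beta}$. Let $\beta\to\infty$ and then $\eta\to0$. □

**3.2.2. EXAMPLE** (Mean field measures). Let $\beta$ be an integer and $\Omega_\beta=\{-1,1\}^\beta$. Suppose that $\pi$ depends only on the magnetization, as a Curie–Weiss measure does at any temperature. Let $L_\beta$ be any generator preserving $\pi$ such that, for some fixed $c$, we have $q\le\beta^c$ and each single spin flip has rate at least $\beta^{-c}$ under $\tilde L_\beta$. The dynamics need not have any symmetry.

By reversibility of $\tilde L_\beta$, the masses of neighbouring configurations differ by a factor of at most $\beta^{2c}$. An exchange of two unequal spins consists of two flips, so the Dirichlet form of random exchanges is at most $\beta^{O(1)}\mathcal E$. On each level set of the magnetization, random exchanges have an inverse polynomial gap [Diaconis and Shahshahani (1987)].

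Thus $\|f\|^2\le\beta^{O(1)}\mathcal E(f)$ whenever $f$ has mean zero on all $\beta+1$ level sets, and so $\mu_{\beta+2}\ge\beta^{-O(1)}$. By (3.1.4), all the $2^\beta-1$ ratios $\gamma_i/\mu_i$ lie between $\beta^{-O(1)}$ and $\beta^{O(1)}$.

## 4. Extremal examples

### 4.1. Ladder chains

The following chains climb along the even integers and descend along the odd ones. The two lanes recall the lifted walk of Diaconis, Holmes and Neal (2000). Poorly expanding stochastic matrices whose nontrivial eigenvalues all vanish were constructed in a different way by Mehta and Schulman (2020).

**4.1.1. DEFINITION.** Let $n\ge2$ be even, $0<\alpha<1$, and $1=t_0>t_1>\cdots>t_{n-1}>0$. The *ladder* is the stochastic matrix $P$ on $\{1,\ldots,n\}$ with

$$P(1,1)=1-t_1,\quad P(1,2)=t_1,\quad P(n,n-1)=\alpha,\quad P(n,n)=1-\alpha,$$

with $P(x,x-2)=1$ for odd $x\ge3$, and, for even $x<n$,

$$P(x,x-1)=\frac{t_{x-1}-t_x}{t_{x-1}},\quad P(x,x+1)=\frac{t_x-t_{x+1}}{t_{x-1}},\quad P(x,x+2)=\frac{t_{x+1}}{t_{x-1}}.$$

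An *arc* is an ordered pair $x\ne y$ with $P(x,y)>0$. The ladder is irreducible. We write $\nu$ for its invariant law and $\mathcal E_P$ for the Dirichlet form of $P-I$.

**4.1.2. LEMMA.** *The law $\nu$ is proportional to $(t_0,\ldots,t_{n-2},t_{n-1}/\alpha)$, and*

$$\det(I-zP)=(1-z)\Big(1+\sum_{j=1}^{n-1}\theta_jz^j\Big),\qquad\theta_j=t_j-(1-\alpha)t_{j-1}. \tag{4.1.3}$$

PROOF. An excursion from 1 reaches an even state $x$ with probability $t_{x-1}$. If its next step is to $x-1$, its total length $\tau$ is $x$. If the next step is to $x+1$, then $\tau=x+1$. Thus $\mathbb P(\tau>j)=t_j$ for $j<n$, and afterwards the tail decreases by the factor $1-\alpha$ at each step. A state $x<n$ is visited once if $\tau\ge x$, and not at all otherwise. The mean number of visits to $n$ is $t_{n-1}/\alpha$. This identifies $\nu$.

The only cycle avoiding 1 is the loop at $n$. For small $z$, the Schur complement formula therefore gives

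$$\det(I-zP)=(1-(1-\alpha)z)(1-\mathbb Ez^\tau).$$

Now use $1-\mathbb Ez^\tau=(1-z)\sum_{j\ge0}\mathbb P(\tau>j)z^j$. □

Take $\alpha=1/n$. For $\theta$ in the cube

$$\mathcal C=[-1/(20n),\,1/(20n)]^{n-1},$$

define the $t_j$ by the recursion in (4.1.3). Then $|t_j-(1-1/n)^j|\le1/20$. Hence $t_j>0.3$ and $t_{j-1}-t_j\ge1/(4n)$, so we obtain a ladder $P_\theta$. It satisfies

$$\nu(x)\ge\frac1{7n},\qquad\mathcal E_P(u)\le\frac{224}{n^2}\operatorname{Var}_\nu(u)\quad\text{for affine }u. \tag{4.1.4}$$

Indeed, the normalizing constant of $\nu$ is at most $2n$. The function $u(x)=x$ has energy at most 2 and variance at least $(n^2-1)/84\ge n^2/112$.

By (4.1.3), all nonzero eigenvalues of $I-P_0$ equal 1.

### 4.2. Optimality of the upper bounds

**4.2.1. THEOREM.** *There are absolute constants $c,C>0$ such that the following hold.*

(i) *For every even $k\ge2$ and every integer $\ell\ge2$, some chain satisfies*

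$$c\ell^2\le\Theta_k\le2\ell^2,\qquad c\,k^2\Theta_k^{1/2}\mu_2\le\gamma_2\le r_2<\mu_{k+1}.$$

(ii) *For every integer $\ell\ge2$, some chain satisfies $\Theta_2\le C\ell^2$ and $\gamma_2\ge c\ell^3\mu_2$.*

(iii) *For every $h>0$, some family with $q\le1$ and this value of $h$ satisfies $\gamma_2/\mu_2=e^{(2h+o(1))\beta}$.*

PROOF. (i) Start from $P=P_0$ with $n=k$. Replace each arc $x\to y$ by a directed path of $\ell$ steps through $\ell-1$ new states. Give the first step the rate $\delta P(x,y)$, where $0<\delta<1$, and give the other steps rate 1. Then $q=1$. An invariant measure assigns $\nu(x)$ to $x$ and $\delta\nu(x)P(x,y)$ to each new state of this path.

For functions vanishing at the $k$ old states, the Dirichlet problem splits over the paths. Hence

$$\mu_{k+1}\ge1-\cos(\pi/\ell)\ge\ell^{-2},$$

and $\Theta_k\le2\ell^2$. Interpolating $u(x)=x$ linearly along the paths and using (4.1.4) gives $\mu_2\le224\delta/(k^2\ell)$.

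Let $P^\circ$ be $P$ with its diagonal removed, and let $D$ be the diagonal matrix of the row sums of $P^\circ$. Eliminating the new states gives

$$\delta^{-k}\det(A-\delta z)=(1-\delta z)^{N-k}\det\big(D-z-(1-\delta z)^{1-\ell}P^\circ\big).$$

As $\delta\to0$, this tends locally uniformly to $\det(I-P-z)$. By Hurwitz's theorem, $k-1$ eigenvalues of $A$ equal $\delta(1+o(1))$. The remaining $N-k$ nonzero eigenvalues tend to 1, as one sees from the matrix $A$ at $\delta=0$.

For small $\delta$ we therefore have $r_2<\mu_{k+1}$ and $\gamma_2\ge k^2\ell\mu_2/225$. Finally, (3.1.3) forces $\Theta_k\ge c\ell^2$.

(ii) Take the ladder with $n=2\ell$, $\alpha=\ell^{-2}$ and $t_j=(1-\alpha)^j$. Add states $o,o+1,\ldots,0$, where $o=1-\ell^2$. From a new state $x$, move to $o$ with probability $\alpha$ and to $x+1$ otherwise. Redirect to $o$ all transitions of the ladder that ended at 1, including the loop. Call the resulting matrix $P$, and let $L=P-I$.

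The return time to $o$ is geometric with parameter $\alpha$, and the only cycle avoiding $o$ is the loop at $n$. As in Lemma 4.1.2, $\det(I-zP)=1-z$, so $\gamma_2=1$. Counting visits in an excursion gives

$$\pi(x)=\alpha(1-\alpha)^{x-o}\in[\alpha/16,\alpha]\quad\text{for }x<n,\qquad\pi(n)\ge1/16 .$$

The function $f(x)=\max(x,0)/n$ has variance bounded below. It changes by at most $3/n$ in a step, and does so with stationary probability at most $(n+1)\alpha$. Thus $\mu_2\le C\ell^{-3}$.

Now suppose that $g(o)=g(n)=0$. The jumps to $o$ give $\sum_{x\le0}\pi(x)g(x)^2\le2\ell^2\mathcal E(g)$. Each $x\ge1$ is joined to $n$, ignoring orientation, by at most $\ell$ arcs along one of the lanes, each with stationary flow at least $\alpha/16$. Hence $g(x)^2\le32\ell\,\mathcal E(g)/\alpha$. Summing, we find $\|g\|^2\le66\ell^2\mathcal E(g)$, so $\mu_3\ge1/(66\ell^2)$.

(iii) Take $L_\beta=e^{-\beta}(P_0-I)$, with $n$ even and $n\sim e^{h\beta}$. All its symmetrized eigenvalues are at most $2e^{-\beta}$. Apply (4.1.4) and Corollary 3.2.1. □

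## 5. Diffusions on compact manifolds

### 5.1. Comparison for arbitrary bounded drifts

Let $M$ be a closed connected Riemannian manifold of dimension $d$. In this section, constants depend only on $M$.

**5.1.1. THEOREM.** *Let $L=\Delta+b\cdot\nabla$, where $b$ is smooth, $\|b\|_\infty\le\beta$ and $\beta\ge1$. Then, for all $i\ge2$,*

$$\frac{c\,\mu_i}{\min(i,\beta^d)}\le\gamma_i\le r_i\le C\beta^{2d}\mu_i .$$

*For $i\ge C\beta^d$, each of $\mu_i$, $\gamma_i$ and $r_i$ lies between $ci^{2/d}$ and $Ci^{2/d}$.*

**5.1.2. THEOREM.** *Let $M=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. For every sufficiently large $\beta$, there is a smooth $b$ with $\|b\|_\infty\le\beta$ such that*

$$\gamma_2\ge c\,(\beta/\log\beta)^{2d}\mu_2 .$$

Theorem 5.1.2 is proved in the Appendix. In the normalization of Deuschel and Mazza, Theorem 5.1.1 has the following consequence.

**5.1.3. COROLLARY.** *Let $L_\beta=\frac12\Delta+\beta B_\beta\cdot\nabla$, with smooth and uniformly bounded fields $B_\beta$. Then, as $\beta\to\infty$,*

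$$\sup_{i\ge2}|\log(\gamma_i/\mu_i)|\le2d\log\beta+O(1).$$

*Suppose also that the invariant densities satisfy $-\beta^{-1}\log p_\beta\to W$ uniformly. Then, uniformly in $i\ge2$, the rate $\gamma_i$ is within a factor $e^{o(\beta)}$ of the $i$th eigenvalue of the form $\int|\nabla f|^2e^{-\beta W}$ on $L^2(e^{-\beta W})$.*

PROOF. Apply Theorem 5.1.1 to $2L_\beta$. The second assertion follows from the min–max principle, since replacing $p_\beta$ by $e^{-\beta W}$ changes every Rayleigh quotient by a factor $e^{o(\beta)}$. □

### 5.2. Proof of the comparison

We first control the quantities in (3.1.2).

**5.2.1. LEMMA.** *Condition (2.1.3) holds with $K\le C$ and $\Lambda=\beta^2$. There is a constant $C_0\ge1$ such that*

$$cj^{2/d}\le\mu_j\le Cj^{2/d}\qquad\text{for }j\ge k_0:=\lceil C_0\beta^d\rceil .$$

PROOF. The invariant density $p$ is smooth and positive, and solves $\operatorname{div}(\nabla p-pb)=0$. Fix a small $\varepsilon_0>0$ depending on $M$. By Harnack's inequality [Gilbarg and Trudinger (2001), Theorem 8.20], $\sup p\le C\inf p$ on every ball of radius at most $2\varepsilon_0/\beta$.

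Put $v=b-\nabla\log p$. With integrals taken against the Riemannian volume,

$$\operatorname{div}(pv)=0,\qquad\mathcal A(f,g)=\int(\nabla f\cdot\nabla g-g\,v\cdot\nabla f)\,p .$$

Testing the first equation against $\zeta^2/p$ gives $\int|v|^2\zeta^2=\int\zeta v\cdot(\zeta b-2\nabla\zeta)$. Therefore

$$\int|v|^2\zeta^2\le2\beta^2\int\zeta^2+8\int|\nabla\zeta|^2. \tag{5.2.2}$$

For $\varepsilon\le\varepsilon_0/\beta$, choose a maximal $\varepsilon$-separated set in $M$. It has of order $\varepsilon^{-d}$ points. The balls of radius $\varepsilon$ around them cover $M$, and their doubles have bounded overlap.

First take $\varepsilon=\varepsilon_0/\beta$. Apply (5.2.2) to $\zeta=\chi g$, where $\chi$ equals 1 on one ball, vanishes outside its double, and has gradient at most $1/\varepsilon$. Multiply by the value of $p$ at the centre, use Harnack's inequality, and sum over the balls. This gives

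$$\int|v|^2g^2p\le C(\mathcal E(g)+\beta^2\|g\|^2),$$

and (2.1.3) follows.

Now let $\varepsilon\le\varepsilon_0/\beta$ be arbitrary. If $g$ has zero Riemannian mean on every ball, the local Poincaré and Harnack inequalities give $\|g\|^2\le C\varepsilon^2\mathcal E(g)$. On the other hand, tent functions on the disjoint balls of radius $\varepsilon/2$ have Rayleigh quotients at most $C\varepsilon^{-2}$. The min–max principle gives both bounds on $\mu_j$. □

To remove the minimum in (3.1.2), we need a rough bound on the true eigenvalues.

**5.2.3. LEMMA.** *For all $i$, we have $r_i\le C(\beta^2+i^{2/d})$.*

PROOF. We work in $L^2$ of the Riemannian volume, which does not change the spectrum. Let $t\ge\beta^2$ and $S=t(t-\Delta)^{-1}$. Since $\|b\cdot\nabla(t-\Delta)^{-1}\|\le\beta/(2\sqrt t)$, a Neumann series gives

$$G_t=S(I+X),\qquad\|X\|\le\beta/\sqrt t .$$

By Weyl's law, $\operatorname{tr}S^d$ and $\operatorname{tr}S^{d+1}$ are both of order $t^{d/2}$.

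Take $t\ge C\beta^2$, so that $(1+\|X\|)^{d+1}\le3/2$. Hölder's inequality for Schatten norms gives

$$|\operatorname{tr}G_t^{d+1}-\operatorname{tr}S^{d+1}|\le\tfrac12\operatorname{tr}S^{d+1}.$$

The trace of a trace class operator is the sum of its eigenvalues, and the $\ell^d$ norm of the eigenvalues of a compact operator is at most its Schatten $d$-norm. These are the theorems of Lidskii and Weyl; see Simon (2005). Hence

$$\sum_j\Big|\frac t{t+\lambda_j}\Big|^{d+1}\ge ct^{d/2},\qquad\sum_j\Big|\frac t{t+\lambda_j}\Big|^d\le Ct^{d/2}.$$

Since $\operatorname{Re}\lambda_j\ge0$, we have $|t/(t+\lambda_j)|\le\min(1,t/|\lambda_j|)$. It follows that

$$ct^{d/2}\le i+C(t/r_i)\,t^{d/2}.$$

Choose for $t$ a sufficiently large multiple of $\beta^2+i^{2/d}$. □

PROOF OF THEOREM 5.1.1. For $i\ge2k_0$, Lemmas 2.1.2, 5.2.1 and 5.2.3 show that $\mu_i$, $\gamma_i$ and $r_i$ are all of order $i^{2/d}$.

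For $2\le i<2k_0$, Lemma 2.1.2 gives the lower bound. Lemmas 5.2.3 and 5.2.1 give $r_i\le C\beta^2\le C'\mu_{k_0+1}$. Applying (3.1.2) with $k=k_0$ and $\Lambda=\beta^2$, we obtain $r_i\le Ck_0^2\mu_i\le C'\beta^{2d}\mu_i$. □

## APPENDIX

We prove Theorem 5.1.2 by constructing a diffusion whose motion between wells approximates a ladder. The spectrum of $P_0$ is very sensitive to errors, so approximation alone is not enough. We cancel the errors exactly by choosing the parameter $\theta$ with Brouwer's theorem.

### A.1. Construction of the drift

Let $R$ be a large integer, and let $n$ be the largest even integer not exceeding $R^d/4$. We work on the torus $\mathbb T=(\mathbb R/12R\mathbb Z)^d$, with its grid of mesh 12. Let $P=P_\theta$ with $\theta\in\mathcal C$. For a large constant $D$ depending only on $d$, put

$$\delta=n^{-D},\qquad w=12\log(1/\delta).$$

We write $X\lesssim Y$ or $X=O^*(Y)$ if $|X|\le n^CY$ for all $n\ge n_0(d,D)$ and all $\theta$, where $C$ depends on $d$ but *not on $D$*. For example, $w\lesssim1$. Only finitely many lower bounds will be imposed on $D$.

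*The graph.* Using a Hamiltonian path in the first $d-1$ coordinates, we find in the grid a copy of the planar grid with $R$ rows of length $R^{d-1}$. Run a two-lane track back and forth along successive pairs of rows, with the outer lane going around the inner one at each turn. This gives two disjoint paths joined by at least $n$ disjoint grid edges, which occur in the same order on both paths. Call $n$ of these edges rungs, and number them $0,\ldots,n-1$.

Cut one path into consecutive segments $T_1,T_3,\ldots,T_{n-1}$ and the other into $T_2,T_4,\ldots,T_n$. Do this so that rung 0 joins $T_1$ to $T_2$, and rung $x\ge1$ joins $T_x$ to $T_{x+1}$. Consecutive segments of a path are joined by an edge of that path. Each arc $x\to y$ of $P$ now has its own grid edge $e$ from $T_x$ to $T_y$, which we parametrize by $t\in[0,12]$.

Let $\Gamma$ be the union of the segments and these edges. Its length satisfies $|\Gamma|\lesssim1$. Call the part $4<t<8$ of $e$ its *channel*. Removing the channels leaves connected *wells* $\Gamma_x\supset T_x$.

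*Weight and current.* Put $j_e=\delta\nu(x)P(x,y)$. Define a weight $m$ on $\Gamma$ by

$$m=\nu(x)/|\Gamma_x|\ \text{ on }\Gamma_x,\qquad m=j_e/w\ \text{ on the channel of }e .$$

Send the current $j_e$ along $e$. Since $\nu$ is invariant, Kirchhoff's law extends these currents uniquely through the segments $T_x$. The result is a divergence-free current $\mathbf j$ on $\Gamma$ with $|\mathbf j|\le\delta$.

By (4.1.4), $1\lesssim m$ on the wells. For large $D$, every channel weight is therefore smaller than every well weight, and $|\mathbf j|\le wm$ everywhere.

*Smoothing.* Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$. Let $\rho$ be the probability density proportional to $\chi(t)e^{-wt^2}$, and put $\rho_\xi(z)=\prod_{l=1}^d\rho(z_l-\xi_l)$. Define

$$p_0=\int_\Gamma m(\xi)\rho_\xi\,d\xi,\qquad p=p_0+\delta^2,\qquad J=\int_\Gamma\mathbf j(\xi)\rho_\xi\,d\xi,\qquad b=\frac{\nabla p+J}p .$$

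Then $\operatorname{div}J=0$ and $|J|\le wp$. Moreover,

$$|\nabla\rho_\xi|\le Cw\rho_\xi+Cw^{d/2}e^{-w/4}.$$

Since $e^{-w/4}=\delta^3$ and $\int_\Gamma m\le2$, this gives $|\nabla p|\le Cwp$. Thus $b$ is smooth, satisfies $\|b\|_\infty\le Cw$, and depends continuously on $\theta$ in the supremum norm.

The function $p$ is an invariant density for $L=\Delta+b\cdot\nabla$. We leave it unnormalized, so that

$$\langle f,g\rangle=\int fg\,p,\qquad\mathcal A(f,g)=\int(p\nabla f\cdot\nabla g-g\,J\cdot\nabla f).$$

### A.2. Reduction to the ladder

Let $g$ be a real Lipschitz function, and put $[g](\xi)=\int g\rho_\xi$. Fix a vertex $\xi_x\in T_x$ for each $x$, and define $\bar g\in\mathbb R^n$ by $\bar g(x)=[g](\xi_x)$. Let $\pi_x=\int_{\Gamma_x}m(\xi)\rho_\xi\,d\xi$, a density of mass $\nu(x)$. We write $|\cdot|$ for the supremum norm on $\mathbb R^n$.

**A.2.1. LEMMA.** *For every $x$ and every $\xi\in\Gamma_x$,*

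$$|[g](\xi)-\bar g(x)|^2+\int(g-\bar g(x))^2\pi_x\lesssim\mathcal E(g). \tag{A.2.2}$$

*Moreover,*

$$\|g\|\lesssim|\bar g|+\mathcal E(g)^{1/2},\qquad|\bar g|\lesssim\|g\|+\mathcal E(g)^{1/2}. \tag{A.2.3}$$

PROOF. The density $\rho$ is supported in $[-1,1]$ and decreases with $|t|$, so $\int(f-f(0))^2\rho\le\int f'^2\rho$. By tensorization of this Poincaré inequality,

$$\int(g-[g](\xi))^2\rho_\xi\le\int|\nabla g|^2\rho_\xi .$$

By Jensen's inequality, the right side also bounds the square of the derivative of $[g]$ along $\Gamma$. Its integral against $m(\xi)\,d\xi$ is at most $\mathcal E(g)$.

A point $\xi$ of $\Gamma_x$, or of a channel leaving $\Gamma_x$, is joined to $\xi_x$ by a path on which $m\ge m(\xi)$. By the Cauchy–Schwarz inequality,

$$m(\xi)\,|[g](\xi)-\bar g(x)|^2\le|\Gamma|\,\mathcal E(g).$$

These bounds give (A.2.2), and also $\int g^2p_0\lesssim|\bar g|^2+\mathcal E(g)$.

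The Poincaré inequality on $\mathbb T$ and the bound $\rho_\xi\lesssim1$ give

$$\delta^2\int(g-\bar g(1))^2\lesssim\delta^2\int|\nabla g|^2\le\mathcal E(g).$$

This proves the first half of (A.2.3). The second half follows from (A.2.2) and $\nu(x)\ge1/(7n)$. □

Put $\epsilon(g)=\mathcal E(g)^{1/2}+\delta^{1/2}\|g\|$.

**A.2.4. LEMMA.** *There is a linear map $u\mapsto\hat u$ from $\mathbb R^n$ to the Lipschitz functions on $\mathbb T$ such that $\overline{\hat u}=u$, $\sup|\hat u|\lesssim|u|$, and*

$$\mathcal E(\hat u)\le2\delta\,\mathcal E_P(u)+O^*(\delta^2|u|^2), \tag{A.2.5}$$

$$\langle\hat u,g\rangle=\langle u,\bar g\rangle_\nu+O^*(|u|\,\epsilon(g)), \tag{A.2.6}$$

$$\mathcal A(\hat u,g)=\delta\langle(I-P)u,\bar g\rangle_\nu+O^*(\delta|u|\,\epsilon(g)). \tag{A.2.7}$$

PROOF. Near the edge $e$ of an arc $x\to y$, use coordinates $(t,z')$, with $z'$ transverse to $e$. Let $\rho_\perp(z')=\prod_l\rho(z'_l)$. In the box

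$$B_e=\{2\le t\le10,\ |z'|_\infty\le1\},$$

only $e$ contributes to $p_0$ and $J$. Thus, in $B_e$,

$$p_0=p_e(t)\rho_\perp(z'),\qquad J=j_e\rho_\perp(z')\,\partial_t,$$

where $p_e\ge j_e/w$, with equality on $[5,7]$.

We use the exponentially fitted profile of Scharfetter and Gummel (1969),

$$h_e(t)=a_e\Big(1-\exp\Big(-\int_2^tj_e/p_e\Big)\Big),$$

with $a_e$ chosen so that $h_e(10)=1$. Since $\int_2^{10}j_e/p_e\ge2w$, we have

$$0\le a_e-1\le\delta,\qquad p_eh_e'=j_e(a_e-h_e),\qquad0\le h_e'\le2w .$$

Set $\hat u=u(x)+(u(y)-u(x))h_e(t)$ on $B_e$, and set $\hat u=u(x)$ on the part of $\Gamma_x+[-1,1]^d$ outside the boxes. This defines $\hat u$ on $\Gamma+[-1,1]^d$, which contains the supports of $p_0$ and $J$. Its Lipschitz constant there is $O^*(|u|)$, and $\overline{\hat u}=u$.

For each coordinate vector $u$, extend $\hat u$ to $\mathbb T$ without increasing its Lipschitz constant or its supremum. Then extend by linearity. The supremum and the Lipschitz constant of $\hat u$ are $O^*(|u|)$.

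Since $\int_2^{10}p_eh_e'^2=j_e(a_e-\frac12)\le j_e$, we obtain (A.2.5).

The density $p-\sum_x\pi_x$ has mass $O^*(\delta)$, so it contributes $O^*(|u|\delta^{1/2}\|g\|)$ to $\langle\hat u,g\rangle$. Also,

$$\int\hat ug\,\pi_x-\nu(x)u(x)\bar g(x)=\int(\hat u-u(x))g\,\pi_x+u(x)\int(g-\bar g(x))\pi_x .$$

Apply (A.2.2) to $\hat u$ and to $g$, and use $\mathcal E(\hat u)\lesssim\delta|u|^2$. This proves (A.2.6).

For (A.2.7), the term $\delta^2\int\nabla\hat u\cdot\nabla g$ is $O^*(\delta|u|\mathcal E(g)^{1/2})$. The rest of $\mathcal A(\hat u,g)$ comes from the boxes. With $g_e(t)=\int g(t,z')\rho_\perp(z')\,dz'$, the box $B_e$ contributes $u(y)-u(x)$ times

$$\int_2^{10}(p_eh_e'g_e'-j_eh_e'g_e)\,dt=j_e\big[(a_e-h_e)g_e\big]_2^{10}=j_e\big((a_e-1)g_e(10)-a_eg_e(2)\big).$$

For $1\le t\le3$ we have $p\ge\rho_\perp\,\nu(x)/|\Gamma_x|$. So the oscillation of $g_e$ on $[1,3]$ is $O^*(\mathcal E(g)^{1/2})$. The value of $[g]$ at the point $t=2$ of $e$ is an average of $g_e$ over this interval. By (A.2.2),

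$$g_e(2)=\bar g(x)+O^*(\mathcal E(g)^{1/2}),$$

and in the same way $g_e(10)=\bar g(y)+O^*(\mathcal E(g)^{1/2})$. Summing over $e$, and using $a_e-1\le\delta$ and (A.2.3), gives (A.2.7). □

### A.3. Proof of Theorem 5.1.2

*Separation of the small eigenvalues.* Take $g=\hat u$ in (A.2.6). For large $D$, this gives $\|\hat u\|^2\ge\frac12\|u\|_\nu^2$. We now use the min–max principle three times: with (A.2.5) and (4.1.4) on the two-dimensional space of affine $u$, with (A.2.5) on all of $\mathbb R^n$, and with (A.2.3) on the functions satisfying $\bar g=0$. The results are

$$\mu_2\le C\delta/n^2,\qquad\mu_n\lesssim\delta,\qquad1\lesssim\mu_{n+1}. \tag{A.3.1}$$

Rescaling $\mathbb T$ to the unit torus preserves ratios of eigenvalues and gives a drift bounded by $CRw\lesssim1$. Thus Theorem 5.1.1 gives $\gamma_n\lesssim\delta$, while Lemma 2.1.2 gives $1\lesssim\gamma_{n+1}$. For large $D$ and every $\theta\in\mathcal C$, we conclude that

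$$\gamma_n<\delta^{1/2}<\gamma_{n+1}.$$

The resolvent of $L$ is norm continuous in $\theta$ on the unweighted $L^2$ space, and a finite isolated group of eigenvalues then varies continuously [Kato (1966), Chapter IV]. Hence

$$\Delta_\theta(z)=\prod_{j=1}^n\big(1-z(1-\lambda_j/\delta)\big)$$

is a real polynomial depending continuously on $\theta$. Since $\lambda_1=0$, we can write

$$\Delta_\theta(z)=(1-z)\Big(1+\sum_{j=1}^{n-1}\theta'_jz^j\Big),$$

where $\theta\mapsto\theta'$ is a continuous map from $\mathcal C$ to $\mathbb R^{n-1}$.

*Comparison with the ladder.* Let $V$ be the real $n$-dimensional spectral subspace of $A^*$ for these eigenvalues. Its elements are smooth. By (2.1.1),

$$\mathcal E(g)\le n\gamma_n\|g\|^2\lesssim\delta\|g\|^2,\qquad g\in V.$$

For large $D$, (A.2.3) then gives $\|g\|\lesssim|\bar g|$. So $g\mapsto\bar g$ is an isomorphism from $V$ to $\mathbb R^n$, and $\epsilon(g)\lesssim\delta^{1/2}|\bar g|$ on $V$.

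Define a matrix $Q$ by $\overline{A^*g}=\delta Q\bar g$. In the identity $\langle\hat u,A^*g\rangle=\mathcal A(\hat u,g)$, evaluate the left side by (A.2.6) and the right side by (A.2.7). This gives

$$\langle u,Q\bar g\rangle_\nu-\langle(I-P)u,\bar g\rangle_\nu=O^*\big(\delta^{1/2}|u|\,(|\bar g|+|Q\bar g|)\big).$$

Let $P'=I-Q^*$, with the adjoint taken in $L^2(\nu)$. Its eigenvalues are the numbers $1-\lambda_j/\delta$ for $j\le n$. In the operator norm associated with $|\cdot|$, the last display gives

$$\|P'-P\|\lesssim\delta^{1/2}(1+\|P'-P\|).$$

We now fix $D$ large enough for all the preceding requirements and for $\|P'-P\|\le n^{-5}$.

*Exact cancellation.* On the circle $|z|=1-1/n$, we have $\|(I-zP)^{-1}\|\le n$. The matrix $z(I-zP)^{-1}(P'-P)$ therefore has norm at most $n^{-4}$, and

$$\Delta_\theta(z)=\det(I-zP')=\det(I-zP)\,(1+O(n^{-3})).$$

Use (4.1.3) and divide by $1-z$. Since $|1+\sum_j\theta_jz^j|\le2$ and $|z|^{-n}\le4$, Cauchy's formula gives $|\theta'-\theta|=O(n^{-3})$.

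For large $n$, the continuous map $\theta\mapsto\theta-\theta'$ thus sends $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point, at which $\theta'=0$. For this $\theta$ we have $\Delta_\theta(z)=1-z$, that is,

$$\lambda_2=\cdots=\lambda_n=\delta .$$

By (A.3.1), $\gamma_2/\mu_2\ge cn^2\ge c'R^{2d}$.

On the unit torus the drift is bounded by $CR\log R$. Given a large $\beta$, choose $R=\lfloor c\beta/\log\beta\rfloor$ with $c$ small enough that this bound is at most $\beta$. □
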